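# A Short Convergence Proof for a Nonsmooth Multiobjective Descent Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonntag, Gebken, Müller, Peitz and Volkwein [1] introduced a descent method for locally Lipschitz multiobjective problems in Hilbert spaces. Their main theorem says that all accumulation points of the iterates are Pareto critical. We derive it from one separating half-space and one Lyapunov function, using only textbook facts. The termination results for the inner and outer loops also receive short proofs. The theorem depends on the descent property that [1] attributes to the method, of which we need only a weak form. The printed pseudocode does not enforce this property, and a one-dimensional example shows that the theorem is false if it is dropped.

## 1 Introduction

Optimal control problems with contact often have several competing objectives, which are nonsmooth and defined on a function space. For such *multiobjective optimization problems* (MOPs), Sonntag et al. [1] carried the method of Gebken and Peitz [2] over to Hilbert spaces. Iteration $j$ samples subgradients within distance $\varepsilon_j$ of the current point. Sampling stops when the resulting direction gives sufficient descent or has norm at most $\delta_j$. The main result, [1, Theorem 4.10], asserts that every accumulation point is Pareto critical if $\varepsilon_j,\delta_j\to0$ and $\sum_j\varepsilon_j\delta_j=\infty$. (All numbers and comments refer to the arXiv version of February 2024.)

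One can approach such a result in several ways:

1. Pass to a convergent subsequence, find short directions along it, and apply a closedness theorem for the $\varepsilon$-subdifferential [1].
2. Treat convergent and nonconvergent sequences separately, and in the second case sum the decrease over the excursions from a small ball. This is Kiwiel's analysis of scalar gradient sampling [3]; see also [4].
3. Add to one objective a multiple of the distance to the accumulation point, and show that the sum keeps decreasing unless that point is critical.

In [1], Option 1 rests on six statements about $\varepsilon$-subdifferentials and weak compactness (2.12, 2.13, 2.15 and 3.3–3.5). It also uses the divergence of $\sum_j\varepsilon_j\delta_j$ along the subsequence. Subsequences need not inherit divergence, so the argument as written covers the case in which the whole sequence converges. Option 2 handles nonconvergent descent sequences at the price of a further argument.

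Here we carry out Option 3. It needs no closedness theorem, no extraction of subsequences and no case distinction. One short lemma replaces the six statements, and one induction finishes the proof.

The ingredients have precedents. That the decrease of the objective controls the path length near a noncritical point is the idea behind [3]. Trapping iterates in a ball is familiar from Absil, Mahony and Andrews [5], and adding a multiple of the distance from Ekeland's principle [6]. The closest work in Hilbert spaces is that of Mankau and Schuricht, who treat one objective with adaptive radii [7, Theorem 3.24]. Our lemma is a multiobjective version of [7, Lemma 2.6]. The contribution of this article is the short route to the theorem, and none of these results is assumed.

One qualification is unavoidable. Section 4 of [1] presents the method as one that improves every objective at every step, and we prove the theorem for the method so understood. However, the pseudocode also moves along directions of norm at most $\delta_j$, and such a move can go uphill. For runs containing these moves, criticality of *all* accumulation points is false in general. Our theorem still applies to them if the values of one objective converge, and in particular if the iterates converge.

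Section 2 collects the standard facts we use, and Section 3 contains the separation lemma. In Section 4 we recall the method and prove the main result, Theorem 4.2, together with the two termination results. Section 5 gives the counterexample for uphill moves and is not needed for the proofs. We close with a summary in Section 6.

## 2 Theoretical background

This section fixes the setting and states the results that we use without proof.

### 2.1 Notations

Let $\mathcal H$ be a real Hilbert space, identified with its dual. We write $\operatorname{conv}$ and $\overline{\operatorname{conv}}$ for the convex hull and its closure, and $\Delta^k$ for the unit simplex in $\mathbb R^k$. By the projection theorem, a nonempty closed convex set $C\subseteq\mathcal H$ has a unique element $p$ of minimal norm, and

$$\langle \xi,p\rangle\ge\|p\|^2\quad\text{for all }\xi\in C. \tag{1}$$

Accumulation points are taken in the norm topology.

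### 2.2 Generalized gradients

For a locally Lipschitz function $g:\mathcal H\to\mathbb R$, Clarke's directional derivative and subdifferential are

$$g^\circ(x;v):=\limsup_{y\to x,\ t\searrow0}\frac{g(y+tv)-g(y)}{t},\qquad
\partial g(x):=\{\xi\in\mathcal H:\langle\xi,v\rangle\le g^\circ(x;v)\text{ for all }v\in\mathcal H\}.$$

**Proposition 2.1** ([8, Propositions 2.1.1 and 2.1.2]). *Let $g$ be locally Lipschitz and $x,v\in\mathcal H$. Then:*

a) *$\partial g(x)$ is nonempty, convex and weakly compact. Its elements have norm at most $L$ if $g$ is $L$-Lipschitz near $x$.*

b) *$g^\circ(x;v)=\max\{\langle\xi,v\rangle:\xi\in\partial g(x)\}$.*

c) *The function $g^\circ(\,\cdot\,;v)$ is upper semicontinuous.*

### 2.3 Nonsmooth multiobjective optimization

Throughout, the objectives $f_1,\dots,f_k:\mathcal H\to\mathbb R$ are locally Lipschitz.

**Definition 2.2.** A point $x\in\mathcal H$ is *Pareto critical* if $0\in\operatorname{conv}\bigcup_{i=1}^k\partial f_i(x)$.

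## 3 The $\varepsilon$-subdifferential near a noncritical point

We now show that, near a noncritical point, all subgradients of all objectives lie in one half-space that avoids the origin.

**Definition 3.1** (cf. [1, 9]). For $x\in\mathcal H$ and $\varepsilon\ge0$, let

$$\partial_\varepsilon f_i(x):=\overline{\operatorname{conv}}\bigcup_{\|y-x\|\le\varepsilon}\partial f_i(y),\qquad
F_\varepsilon(x):=\overline{\operatorname{conv}}\bigcup_{i=1}^k\partial_\varepsilon f_i(x).$$

The point $x$ is *$(\varepsilon,\delta)$-critical* if $F_\varepsilon(x)$ has an element of norm at most $\delta$.

Thus $F_\varepsilon(x)$ is the smallest closed convex set containing $\partial f_i(y)$ for all $i$ and all $y$ with $\|y-x\|\le\varepsilon$. In particular,

$$F_\varepsilon(x)\subseteq F_\rho(x^*)\quad\text{whenever }\|x-x^*\|+\varepsilon\le\rho. \tag{2}$$

**Lemma 3.2.** *If $x^*$ is not Pareto critical, then there are a unit vector $d$ and a number $r>0$ such that*

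$$\|\xi\|\ge\langle\xi,d\rangle\ge r\quad\text{for all }\xi\in F_{3r}(x^*).$$

*Proof.* The set $K:=\operatorname{conv}\bigcup_i\partial f_i(x^*)$ is the image of $\Delta^k\times\prod_i\partial f_i(x^*)$ under the weakly continuous map $(\lambda,\xi_1,\dots,\xi_k)\mapsto\sum_i\lambda_i\xi_i$. By Proposition 2.1 a), $K$ is weakly compact, hence closed. Its element $p$ of minimal norm is nonzero by assumption. Put $d:=p/\|p\|$.

By (1) and Proposition 2.1 b), we have $f_i^\circ(x^*;-d)\le-\|p\|<0$ for all $i$. By Proposition 2.1 c), a sufficiently small $r>0$ satisfies

$$f_i^\circ(y;-d)\le-r\quad\text{for all } i \text{ and all } y \text{ with }\|y-x^*\|\le3r.$$

The corresponding sets $\partial f_i(y)$ therefore lie in the closed half-space $\{\xi:\langle\xi,d\rangle\ge r\}$, and so does $F_{3r}(x^*)$. ∎

## 4 Descent method for nonsmooth MOPs

We turn to the method of [1], treating first the computation of a direction and then the outer iteration.

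### 4.1 Computation of descent directions

Given $x$, $\varepsilon>0$ and $c\in(0,1)$, a direction $v\neq0$ is *acceptable* if

$$f_i\Big(x+\frac{\varepsilon}{\|v\|}v\Big)\le f_i(x)-c\varepsilon\|v\| \tag{3}$$

for all $i$. The following is [1, Algorithm 2].

> **Algorithm A** (Descent direction). *Input:* $x\in\mathcal H$, $\varepsilon,\delta>0$, $c\in(0,1)$.
>
> Form $\Xi_1$ by choosing one element from each $\partial_\varepsilon f_i(x)$. For $l=1,2,\dots$:
>
> 1. Let $p_l$ be the element of minimal norm in $\operatorname{conv}\Xi_l$.
> 2. If $\|p_l\|\le\delta$ or $-p_l$ is acceptable, return $v=-p_l$.
> 3. For each $i$ for which $-p_l$ violates (3), find $t\in(0,\varepsilon/\|p_l\|]$ and $\xi\in\partial f_i(x-tp_l)$ with $\langle\xi,p_l\rangle<c\|p_l\|^2$. Add these subgradients to $\Xi_l$ to obtain $\Xi_{l+1}$.

Step 3 is performed by a bisection routine [1, Algorithm 1]. As in [1], the termination statements below presuppose that each call of this routine returns; see [10] on this separate issue. Theorem 4.2 is unaffected, since it concerns a sequence that has already been generated.

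The next result is [1, Theorem 4.8]. Our proof keeps the observation from [1] that $(p_l)_l$ converges strongly. It replaces the contraction estimate used there by a passage to the limit, in the manner of [3, Lemma 3.1].

**Theorem 4.1.** *Algorithm A terminates. Its output satisfies $-v\in F_\varepsilon(x)$, and either $\|v\|\le\delta$ or $v$ is acceptable.*

*Proof.* Since $\Xi_l\subseteq F_\varepsilon(x)$, only termination needs proof. Suppose that the loop is infinite, and let $p$ be the element of minimal norm in the closure of $\bigcup_l\operatorname{conv}\Xi_l$. This union is increasing, so $\|p_l\|\to\|p\|\ge\delta$. By (1),

$$\|p_l-p\|^2\le\|p_l\|^2-\|p\|^2\to0.$$

Let $\xi_l$ be a subgradient added in round $l$. All sample points lie in the compact set

$$\big\{x-tq:\ 0\le t\le\varepsilon/\delta,\ q\in\{p,p_1,p_2,\dots\}\big\}.$$

The subdifferentials are locally bounded by Proposition 2.1 a), so $L:=\sup_l\|\xi_l\|$ is finite. Now (1) and Step 3 give

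$$\|p\|^2\le\langle\xi_l,p\rangle\le c\|p_l\|^2+L\|p-p_l\|\longrightarrow c\|p\|^2.$$

This is impossible because $p\ne0$ and $c<1$. ∎

### 4.2 Convergence of the descent method

The outer iteration is [1, Algorithm 3].

> **Algorithm B** (Descent method). *Input:* $x_1\in\mathcal H$, $\bar\varepsilon,\bar\delta\ge0$, positive sequences $(\varepsilon_j)_j$ and $(\delta_j)_j$, $c\in(0,1)$, $t_0>0$.
>
> For $j=1,2,\dots$:
>
> 1. Obtain $v_j$ from Algorithm A with input $(x_j,\varepsilon_j,\delta_j,c)$.
> 2. If $\|v_j\|\le\bar\delta$ and $\varepsilon_j\le\bar\varepsilon$, return $x_j$.
> 3. Let $\tau_j$ be the largest $t\in\{t_0,t_0/2,t_0/4,\dots\}$ such that $f_i(x_j+tv_j)\le f_i(x_j)-ct\|v_j\|^2$ for all $i$.
> 4. Set $x_{j+1}=x_j+\max\{\tau_j,\varepsilon_j/\|v_j\|\}\,v_j$.

To cover the degenerate cases, we put $\tau_j=0$ if no $t$ qualifies in Step 3, and $x_{j+1}=x_j$ if $v_j=0$.

If $\|v_j\|>\delta_j$, then $v_j$ is acceptable, so both entries of the maximum in Step 4 satisfy the inequality in Step 3. Hence, for all $i$,

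$$\|v_j\|>\delta_j\quad\Longrightarrow\quad
f_i(x_{j+1})\le f_i(x_j)-c\|v_j\|\,\|x_{j+1}-x_j\|\ \text{ and }\ \|x_{j+1}-x_j\|\ge\varepsilon_j. \tag{4}$$

The descent property stated at the beginning of [1, Section 4] is that $f_i(x_{j+1})<f_i(x_j)$ for all $i$ and $j$. We ask for less, and call $(x_j)_j$ a *descent sequence* if $(f_i(x_j))_j$ is nonincreasing for at least one $i$. We can now prove [1, Theorem 4.10].

**Theorem 4.2.** *Let $f_1,\dots,f_k:\mathcal H\to\mathbb R$ be locally Lipschitz. Let $(x_j)_j$ be an infinite sequence generated by Algorithm B with $\bar\varepsilon=\bar\delta=0$ and*

$$\varepsilon_j\to0,\qquad\delta_j\to0,\qquad\sum_{j=1}^\infty\varepsilon_j\delta_j=\infty.$$

*Then:*

a) *If $(x_j)_j$ is a descent sequence, all its accumulation points are Pareto critical. More generally, with or without descent, an accumulation point $x^*$ is Pareto critical whenever*

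$$\liminf_{j\to\infty}f_i(x_j)\ge f_i(x^*)\quad\text{for some } i. \tag{5}$$

b) *If some $f_i$ is bounded from below, then $\|v_j\|\le\delta_j$ for infinitely many $j$. In particular, a subsequence of $(v_j)_j$ tends to $0$.*

*Proof.* a) If $(f_i(x_j))_j$ is nonincreasing, then every accumulation point satisfies (5) by continuity. So let $x^*$ be an accumulation point, let $i$ be as in (5), and suppose that $x^*$ is not Pareto critical. Take $r$ from Lemma 3.2, put $\alpha:=cr/2$, and define

$$\Phi(x):=f_i(x)-f_i(x^*)+\alpha\|x-x^*\|.$$

This function is continuous and vanishes at $x^*$, so $\Phi(x_J)<\alpha r$ for infinitely many $J$. Fix such a $J$ so large that

$$\varepsilon_j<r,\qquad\delta_j<r,\qquad f_i(x_j)-f_i(x^*)>-\alpha r\qquad\text{for all }j\ge J. \tag{6}$$

Consider any $j\ge J$ with $\Phi(x_j)<\alpha r$. The last inequality in (6) gives $\|x_j-x^*\|<2r$. Hence $-v_j\in F_{\varepsilon_j}(x_j)\subseteq F_{3r}(x^*)$ by (2), and Lemma 3.2 yields $\|v_j\|\ge r>\delta_j$. By (4) and the triangle inequality,

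$$\Phi(x_{j+1})-\Phi(x_j)\le(\alpha-cr)\,\|x_{j+1}-x_j\|\le-\alpha\varepsilon_j. \tag{7}$$

In particular $\Phi(x_{j+1})<\alpha r$, so by induction (7) holds for all $j\ge J$.

Since $(\delta_j)_j$ is bounded, we have $\sum_j\varepsilon_j=\infty$, and thus $\Phi(x_j)\to-\infty$. But (6) gives $\Phi(x_j)>-\alpha r$ for all $j\ge J$, a contradiction.

b) Otherwise (4) gives $f_i(x_{j+1})\le f_i(x_j)-c\varepsilon_j\delta_j$ for all $i$ and all large $j$. Then $f_i(x_j)\to-\infty$ for every $i$, contrary to the assumption. ∎

**Remark 4.3.** The proof uses nothing about the algorithm except (4) and the inclusion $-v_j\in F_{\varepsilon_j}(x_j)$. It therefore allows any choice of $x_{j+1}$ when $\|v_j\|\le\delta_j$. For instance, one may keep $x_{j+1}=x_j$ whenever Step 4 would increase an objective. This safeguard does not alter any run that has the descent property of [1], and it makes part a) hold for every run. Note also that part a) needs only $\sum_j\varepsilon_j=\infty$, with no restriction on how fast $\delta_j$ tends to $0$. ◇

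For positive tolerances we obtain [1, Theorem 4.11].

**Theorem 4.4.** *Let $\varepsilon_j=\bar\varepsilon>0$ and $\delta_j=\bar\delta>0$ for all $j$, and let some $f_i$ be bounded from below. Then Algorithm B stops after finitely many iterations at an $(\bar\varepsilon,\bar\delta)$-critical point.*

*Proof.* An iteration that does not stop has $\|v_j\|>\bar\delta$, so by (4) it lowers $f_i$ by at least $c\bar\varepsilon\bar\delta$. This can happen only finitely often. At termination, $-v_j\in F_{\bar\varepsilon}(x_j)$ and $\|v_j\|\le\bar\delta$. ∎

## 5 An example without the descent property

In this section we show that Theorem 4.2 a) fails for Algorithm B if neither descent nor (5) is assumed. The iterates will climb through an interval of critical points and then return to the same noncritical point, infinitely often.

### 5.1 Problem description

Let $\mathcal H=\mathbb R$ and $k=1$. We use a standard construction of a Lipschitz function with large subdifferentials (cf. [11]). Denote Lebesgue measure by $\mu$. By [12], there is a measurable set $E\subseteq[0,1]$ with $0<\mu(E\cap I)<\mu(I)$ for every interval $I\subseteq[0,1]$ of positive length. Put $M:=5/\mu(E)>5$ and

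$$f(x):=\begin{cases}-x,&x\le0,\\ -x+M\mu(E\cap[0,x]),&0\le x\le1,\\ 4x,&x\ge1.\end{cases}$$

This function is Lipschitz and coercive, with $f(0)=0$ and $f(1)=4$. By Lebesgue's differentiation theorem, the sets

$$D_-:=\{x\in(0,1):f'(x)=-1\},\qquad D_+:=\{x\in(0,1):f'(x)=M-1\}$$

are dense in $[0,1]$. Proposition 2.1 c) then gives $f^\circ(x;-1)\ge1$ and $f^\circ(x;1)\ge4$ on $[0,1]$. Thus

$$[-1,4]\subseteq\partial f(x)\quad\text{for all }x\in[0,1]. \tag{8}$$

Choose $a\in D_-$ with $a<1/4$ and $f(a)<1/4$. Choose $b\in D_+$ with $b>3/4$ and $f(b)>3$. Set $z:=a-1$ and $w:=b-z$. Then $f(z)=-z\in(3/4,1)$ and $w\in(1,2)$, so

$$f(a)<f(z)-\tfrac12,\qquad f(z)<f(b)-\tfrac12w^2. \tag{9}$$

Since $f'(b)>4$, there is an integer $N\ge2$ with

$$f(b-1/n)\le f(b)-1/n\quad\text{for all }n\ge N. \tag{10}$$

The point $z$ is not critical, because $\partial f(z)=\{-1\}$.

### 5.2 Parameters and iterates

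Let $x_1=z$, $c=1/2$, $t_0=1$ and $\bar\varepsilon=\bar\delta=0$. The run consists of finite cycles indexed by $n=N,N+1,\dots$, and $\delta_j=1/n$ throughout cycle $n$. Each cycle has three phases.

1. *From $z$ to $a$.* Take $\varepsilon_j=1/n$ and $\Xi_1=\{-1\}$. The direction $v_j=1$ is acceptable because $z+1/n<0$. By (9), $\tau_j=1$, so the next iterate is $z+1=a$.

2. *From $a$ to $b$.* Choose $a=y_0<\dots<y_m=b$ with gaps at most $1/n$ and $y_0,\dots,y_{m-1}\in D_-$. At $y_l$ with $l<m$, take $\varepsilon_j=y_{l+1}-y_l$ and $\Xi_1=\{-\varepsilon_j\}$, as (8) permits. Algorithm A returns $v_j=\varepsilon_j$ because $\varepsilon_j\le\delta_j$. Backtracking succeeds because $f'(y_l)v_j=-v_j<-cv_j^2$. Since $\tau_j\le1=\varepsilon_j/|v_j|$, the next iterate is $y_{l+1}$.

3. *From $b$ to $z$.* Take $\varepsilon_j=1/n$ and $\Xi_1=\{w\}$, again using (8). The direction $v_j=-w$ is acceptable by (10), since $cw<1$. By (9), $\tau_j=1$, so the next iterate is $b-w=z$.

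Both tolerance sequences tend to $0$. Phase 2 of cycle $n$ contributes $(b-a)/n$ to $\sum_j\varepsilon_j\delta_j$, so this series diverges. All directions are nonzero, every backtracking search succeeds, and the bisection routine is never called. Hence this is a run of [1, Algorithm 3] exactly as printed, and it has the noncritical accumulation point $z$.

## 6 Conclusion

The convergence theorem of [1] follows from two facts. Near a noncritical point, one half-space keeps the computed directions away from zero. As a result, an objective plus a small multiple of the distance to that point traps the iterates and decreases by a nonsummable amount, which is impossible. The argument covers convergent and nonconvergent descent sequences at once, for arbitrary locally Lipschitz objectives on an arbitrary Hilbert space. The descent property cannot simply be omitted, and the safeguard in Remark 4.3 enforces it.
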